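# The price of uncertain lower bounds on a multivariate normal mean

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X\sim N_p(\theta,I)$, with squared error loss. Bayes estimators built on an uncertain lower bound can be minimax when the bound holds. We ask how small their risk can be kept when it fails. Apart from $X$, no Bayes estimator under a coordinatewise nondecreasing prior density is minimax on $\mathbb R^p$. Yet for $1<\rho<2$ and large $p$, one such estimator is minimax on the positive orthant, reduces the risk by an amount of order $p$ at a point of it, and has risk at most $p+\exp(-\rho^p)$ everywhere. For $\rho>2$, the reduction must tend to zero. For centred normal hyperpriors with a random common variance, the same threshold holds with $\rho^{-p}$ in place of $\exp(-\rho^p)$. For fixed $p$, we find the exact order of the trade-off over all nondecreasing priors, and over all hyperpriors on a vector of lower bounds.

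## 1. Introduction

Suppose that $X\sim N_p(\theta,I)$ is observed and that $\theta$ is believed, without certainty, to lie in $C=[0,\infty)^p$. The loss is $|d-\theta|^2$. The minimax risk is $p$, both on $\mathbb R^p$ and on $C$ (e.g., Marchand and Strawderman, 2012). The uniform prior on $C$ gives an estimator that is minimax on $C$ (Katz, 1961; Hartigan, 2004).

For $p=1$, Marchand and Nicoleris (2018) replace the bound $0$ by a centred normal variable $\alpha$. They prove that the Bayes estimator remains minimax on $C$, and illustrate its greater robustness when $\theta<0$. Its risk is nevertheless unbounded as $\theta\to-\infty$. This note determines how far that robustness can be improved by changing the hyperprior and by treating several means together.

For a prior $\pi$ with generalized Bayes estimator $\delta_\pi$, put
$$D_\pi(\theta)=E_\theta|\delta_\pi(X)-\theta|^2-p,\qquad \operatorname{Exc}(\pi)=\sup_{\mathbb R^p}D_\pi,\qquad \operatorname{Gain}(\pi)=-\inf_{\mathbb R^p}D_\pi .$$
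The largest pointwise gain that a class $\mathcal P$ of priors can obtain for an excess risk $\epsilon$ is
$$\Gamma_p(\mathcal P,\epsilon)=\sup\{\operatorname{Gain}(\pi):\pi\in\mathcal P,\ \operatorname{Exc}(\pi)\le\epsilon\}.$$
We study three nested classes, defined in Section 2, with the following results. In the last two columns, $\rho>1$ is fixed and $p\to\infty$.

| Class | $\Gamma_p$ for fixed $p$, $\epsilon\to0$ | $\Gamma_p$ is of order $p$ | $\Gamma_p\to0$ |
|---|---|---|---|
| $\mathcal N$: normal bounds, random common variance | $O(\epsilon\log(1/\epsilon))$ | $\epsilon=\rho^{-p},\ \rho<2$ | $\epsilon=\rho^{-p},\ \rho>2$ |
| $\mathcal B$: any hyperprior on the bounds | $\asymp\epsilon^{1/2}$ | $\epsilon=\rho^{-p},\ \rho<2$ | $\epsilon=\rho^{-p},\ \rho>16$ |
| $\mathcal M$: any nondecreasing prior | $\asymp\epsilon^{\eta_p/2}$ | $\epsilon=e^{-\rho^p},\ \rho<2$ | $\epsilon=e^{-\rho^p},\ \rho>2$ |

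Here $\eta_p$ is the exponent governing the time that Brownian motion takes to enter $C$, with $\eta_1=1$ and $\eta_2=2/3$. All the positive results are achieved by estimators that are minimax on $C$, so keeping the property established by Marchand and Nicoleris does not change these rates.

Trading a local gain against maximum risk goes back to Hodges and Lehmann (1952); see also Bickel (1984) and Armstrong, Kline and Sun (2023). The closest work on doubtful inequalities is that of Bock (1982), whose Stein-type estimators shrink towards a polyhedron and are minimax on $\mathbb R^p$. Bayes minimax rules that shrink towards one or several targets also exist (Stein, 1981; Bhagwat, Strawderman and George, 2026). The distinctive feature of an uncertain lower bound is that the estimator is Bayes and never lowers a coordinate. We know of no earlier bounds on the cost of this combination.

Section 2 gives two risk identities and constructs the estimators. Section 3 proves the lower bounds on excess risk, and Section 4 records what remains open.

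## 2. Priors, risk identities and examples

Inequalities between vectors are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $e_i$ is the $i$th unit vector. We write $\phi,\Phi$ for the $N(0,1)$ density and distribution function, and $\Delta$ for the Laplacian. The $N_p(0,I)$ vectors $Z,Z'$ and the standard Brownian motion $B$ in $\mathbb R^p$ are independent. The letter $K$ denotes absolute constants, which may change from line to line.

A prior is a nonzero measure whose marginal density $m$ is finite everywhere. With $u=\log m$, the estimator is $\delta_\pi(x)=x+\nabla u(x)$. A flat density on $\{\theta\ge\alpha\}$, combined with a $\sigma$-finite hyperprior $G$ on $\alpha\in\mathbb R^p$, gives the prior density
$$\pi(\theta)=G\{\alpha:\alpha\le\theta\}.\tag{1}$$
The three classes are as follows.

- $\mathcal B$ consists of all priors (1).
- $\mathcal N$ consists of those with $\alpha\mid t\sim N_p(0,tI)$, where $t$ has any probability distribution on $[0,\infty)$. The minimaxity theorem of Marchand and Nicoleris concerns $p=1$ and constant $t$.
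- $\mathcal M$ consists of all priors with a coordinatewise nondecreasing density. It covers every uncertain constraint $h(\theta)\ge\alpha$ with $\alpha$ scalar and $h$ nondecreasing.

We call a prior *upward* if $\delta_\pi(x)\ge x$ for all $x$. Every member of $\mathcal M$ is upward, since its marginal is nondecreasing.

The first lemma is a form of the information inequality used by Hodges and Lehmann (1951) and Stein (1956).

**Lemma 1.** *If $\operatorname{Exc}(\pi)\le\epsilon<\infty$, then $U(\theta)=Eu(\theta+Z)$ is smooth, with $\partial_iU=E\,\partial_iu(\theta+Z)$ and $\partial_i^2U=E[Z_i\,\partial_iu(\theta+Z)]$. Moreover,*
$$2\Delta U+|\nabla U|^2\le 2\Delta U+E|\nabla u(\theta+Z)|^2=D_\pi(\theta)\le\epsilon.\tag{2}$$

**Proof.** Finite risk makes $\nabla u(\theta+Z)$ square integrable for every $\theta$. By the Gaussian Poincaré inequality, so is $u(\theta+Z)$. The derivative formulas follow by differentiating the normal density and integrating by parts. Expanding the loss gives the equality in (2), and Jensen's inequality gives the first inequality. ∎

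The second lemma is a variant of the relation between log marginals and quadratic risk in George, Liang and Xu (2006).

**Lemma 2.** *For a prior density $0\le\pi\le1$, let*
$$\Lambda_\theta(r)=E\log E[\pi(\theta+rZ+rZ')\mid Z],\qquad r>0.$$
*Then $\Lambda_\theta$ is continuously differentiable, and*
$$\Lambda_\theta'(1)=D_\pi(\theta)=E_\theta[2\Delta u+|\nabla u|^2]=E_\theta\Big[\frac{2\Delta m}{m}-\frac{|\nabla m|^2}{m^2}\Big].\tag{3}$$

**Proof.** Let $u_a(x)=\log E\pi(x+\sqrt aZ)$ and $F(a,b)=Eu_a(\theta+\sqrt bZ)$. We have $\pi\le1$ and $-u_a(x)=O(1+|x|^2)$. Hence the posterior moments, and with them the derivatives of $u_a$, grow at most polynomially, locally uniformly in $a>0$. We may therefore differentiate under the expectation. The heat equation gives
$$\partial_aF=\tfrac12E[\Delta u_a+|\nabla u_a|^2],\qquad \partial_bF=\tfrac12E\Delta u_a .$$
Now use $\Lambda_\theta(r)=F(r^2,r^2)$ and Stein's identity. ∎

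In the two examples, $\zeta$ is an independent exponential variable with rate $\lambda>0$.

### 2.1. Example (normal bounds with a random variance)

Taking $\alpha=-B_\zeta$ in (1) gives a member of $\mathcal N$:
$$\pi_\lambda(x)=P(x+B_\zeta\in C)=E\prod_{i=1}^p\Phi(x_i/\sqrt\zeta).\tag{4}$$

### 2.2. Example (a path of alternative bounds)

Suppose instead that $\theta$ need only exceed one of the vectors $-B_t$, $0\le t\le\zeta$. With $\tau_x=\inf\{t\ge0:x+B_t\in C\}$, this gives a member of $\mathcal M$:
$$\pi_\lambda(x)=P(\tau_x\le\zeta)=Ee^{-\lambda\tau_x}.\tag{5}$$

We need the known tail of $\tau_x$. Set $\eta_1=1$. For $p\ge2$, let $\eta_p>0$ be such that $\eta_p(\eta_p+p-2)$ is the first Dirichlet eigenvalue of the spherical Laplacian on the Lipschitz domain $S^{p-1}\setminus C$. For each $x\notin C$ there is $c(x)\in(0,\infty)$ with
$$P(\tau_x>t)\sim c(x)\,t^{-\eta_p/2},\qquad t\to\infty.\tag{6}$$
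This follows from the reflection principle when $p=1$; for $p\ge2$, see DeBlassie (1987) and Bañuelos and Smits (1997). Adding coordinates can only delay entry, so $\eta_p\le\eta_2=2/3$ for $p\ge2$.

### 2.3. Risk in the two examples

**Theorem 1.**

*(a) For both (4) and (5), $D_{\pi_\lambda}\le0$ on $C$ and $\operatorname{Exc}(\pi_\lambda)\le4\lambda$.*

*(b) Let $1<\rho<2$. Put $\epsilon=\rho^{-p}$ for (4), and $\epsilon=\exp(-\rho^p)$ for (5). There is $c(\rho)>0$ such that, for all large $p$, some member of the family has $\operatorname{Exc}\le\epsilon$ and $D(a\mathbf 1)\le-c(\rho)p$ for some $a>0$.*

*(c) For (5) and fixed $p$, there is $c_p>0$ such that $D_{\pi_\lambda}(0)\le-c_p\lambda^{\eta_p/2}$ for all small $\lambda$.*

**Proof.** In both families, Brownian scaling gives
$$\pi_\lambda(\theta+ry)=\pi_{\lambda r^2}(\theta/r+y).\tag{7}$$

(a) The lack of memory of $\zeta$ gives $e^{-\lambda t}E\pi_\lambda(x+B_t)\le\pi_\lambda(x)$. The marginal $m$ inherits this inequality, and letting $t\downarrow0$ yields $\Delta m\le2\lambda m$. By (3), $D\le4\lambda$.

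Now let $\theta\in C$. The prior (5) is nonincreasing in $\lambda$ and nondecreasing in $x$. So (7) is nonincreasing in $r$, and $D(\theta)=\Lambda_\theta'(1)\le0$.

For (4), $\nabla\pi_\lambda$ is bounded and continuous because $E\zeta^{-1/2}<\infty$. Restricting to $1+|x|\le\zeta\le2+|x|$ shows that $1/E\pi_\lambda(x+rZ)$ grows at most exponentially in $|x|$, uniformly for $r$ near $1$. We can therefore differentiate $\Lambda_\theta$ directly. Put $S=Z+Z'$. Since $Z\mid S\sim N_p(S/2,I/2)$,
$$D(\theta)=\sum_iE\big[S_i\,\partial_i\pi_\lambda(\theta+S)\,w(S)\big],\qquad w(s)=E\frac1{m(\theta+s/2+Z/\sqrt2)}.$$
The function $w$ is positive and nonincreasing. The function $\partial_i\pi_\lambda(x)$ is positive, even in $x_i$, and decreasing in $|x_i|$. As $\theta_i\ge0$, neither factor decreases when $s_i>0$ is replaced by $-s_i$. Each summand is thus nonpositive.

(b) Write $\Lambda=\Lambda_{\mathbf 1}$ for the prior $\pi_\lambda$. By (3) and (7), $r\Lambda'(r)=D_{\pi_{\lambda r^2}}(\mathbf 1/r)$. Given $0<r_0<1<r_1$, the mean value theorem provides $r\in[r_0,r_1]$ with
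$$-D_{\pi_{\lambda r^2}}(\mathbf 1/r)=\frac{\Lambda(r_0)-\Lambda(r_1)}{\log(r_1/r_0)}.\tag{8}$$

Let $\kappa=-E\log\Phi(1/(2r_0)-|Z_1|)$, which tends to $0$ as $r_0\to0$. For (4), restricting to $\zeta\le3r_0^2$ gives
$$\Lambda(r_0)\ge\log(1-e^{-3\lambda r_0^2})-p\kappa .$$
For (5), the inequality $\pi_\lambda\ge\mathbb I_C$ gives $\Lambda(r_0)\ge-p\kappa$.

Next put $s=2r_1^2$ and $\omega=\frac12+s^{-1/2}$. By Jensen's inequality, $\Lambda(r_1)\le\log E\pi_\lambda(\mathbf 1+B_s)$. For (4), this expectation is at most $\Phi(s^{-1/2})^p\le\omega^p$.

For (5), it is the probability that $\mathbf 1+B$ visits $C$ during $[s,s+\zeta]$. Cover this range by consecutive intervals $[t,t+t/s]$, starting at $t=s$. At most $1+2s\log(1+\zeta)$ intervals are needed. On each, the maximum of a coordinate of $B$ is distributed as $\sqrt t\,(Z_1+s^{-1/2}|Z_1'|)$. It is at least $-1$ with probability
$$E\Phi(t^{-1/2}+s^{-1/2}|Z_1'|)\le\omega .$$
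Independence, a union bound and Jensen's inequality give
$$\Lambda(r_1)\le p\log\omega+\log\{1+2s\log(1+1/\lambda)\}.$$

Since $\rho<2$, we can fix $r_0,r_1$, depending only on $\rho$, so that $\beta=-\log(\rho\omega)-\kappa>0$. Take $\lambda=\epsilon/(4r_1^2)$. In both families, the bounds above yield $\Lambda(r_0)-\Lambda(r_1)\ge\beta p-O(1)$. The prior in (8) thus has the required gain, and its excess is at most $4\lambda r^2\le\epsilon$.

(c) Let $\tau=\tau_{Z+Z'}$. Since $\log a-\log b\ge a-b$ for $0<b\le a\le1$, (7) gives
$$\Lambda_0(1)-\Lambda_0(r)\ge E[e^{-\lambda\tau}-e^{-\lambda r^2\tau}],\qquad r>1 .$$
Divide by $r-1$ and let $r\downarrow1$. As $2ye^{-y}\ge\frac12$ on $[1,2]$, Fatou's lemma gives $-D(0)\ge\frac12P(1<\lambda\tau\le2)$. Now apply (6) conditionally on $Z+Z'$, and use Fatou's lemma again. ∎

## 3. Lower bounds on the excess risk

Let $\psi(\lambda)=E\exp(-\lambda\tau_{-\mathbf 1})$. We first estimate $\psi$, and then show that it controls every upward prior.

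**Lemma 3.** *Put $b_p=2^{-p}/\{10\log(4p^3)\}$. Then $\psi(p^{-2})\ge2^{-p}/(5e)$, and $1-\psi(\lambda)\le3\lambda^{b_p}$ for $0<\lambda\le1$.*

**Proof.** Let $q=\Phi(-1/p)^p$. Then $\frac12\ge q\ge2^{-p}(1-0.8/p)^p\ge2^{-p}/5$. The first claim follows from $P(B_{p^2}\ge\mathbf 1)=q$.

For the second, set $T_0=0$, $d_0=1$, and
$$T_{k+1}=T_k+p^2d_k^2,\qquad Y_k=\frac{B_{T_{k+1}}-B_{T_k}}{pd_k},\qquad d_{k+1}=d_k(1+p|Y_k|).$$
By the strong Markov property, the $Y_k$ are independent $N_p(0,I)$ vectors. By induction, $B_{T_k}\ge(1-d_k)\mathbf 1$. Hence the event $Y_k\ge\mathbf 1/p$, which has probability $q$, forces $\tau_{-\mathbf 1}\le T_{k+1}$.

With $A=4p^3$, we have $Ed_k^2\le A^k$ and so $ET_n\le A^n$. Therefore
$$1-\psi(\lambda)\le P(\tau_{-\mathbf 1}>T_n)+\lambda ET_n\le e^{-qn}+\lambda A^n .$$
For $n=\lfloor\log(1/\lambda)/(2\log A)\rfloor$, the right side is at most $2\lambda^{b_p}+\sqrt\lambda\le3\lambda^{b_p}$. ∎

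**Lemma 4.** *Let $\pi$ be upward with $\operatorname{Exc}(\pi)\le\epsilon$, where $\epsilon>0$. Then $U$ is nondecreasing and, for all $\theta$ and $r>0$,*
$$U(\theta+r\mathbf 1)-U(\theta)\le-2\log\psi(\epsilon r^2/8),\tag{9}$$
$$-D_\pi(\theta)\le6\sum_i\{U(\theta)-U(\theta-e_i)\}.\tag{10}$$

**Proof.** Monotonicity follows from $\nabla u\ge0$. By (2), $W=e^{U/2}$ satisfies $\Delta W\le\epsilon W/4$. Itô's formula and Fatou's lemma show that $e^{-\epsilon t/8}W(\theta+B_t)$ is a nonnegative supermartingale. Stopping it when $B_t\ge r\mathbf 1$ gives
$$W(\theta)\ge W(\theta+r\mathbf 1)\,E\exp(-\epsilon\tau_{-r\mathbf 1}/8).$$
By Brownian scaling, this is (9).

For (10), a shift of the normal density gives
$$U(\theta)-U(\theta-e_i)=E\Big[\partial_iu(\theta+Z)\int_0^1e^{-sZ_i-s^2/2}\,ds\Big].$$
We have $e^{-sz}\ge s\max(-z,0)$ and $\int_0^1se^{-s^2/2}ds>1/3$, so the inner integral is at least $-Z_i/3$. As $\partial_iu\ge0$, the right side is at least $-\partial_i^2U(\theta)/3$. Finally, $-D_\pi\le-2\Delta U$ by (2). ∎

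### 3.1. Nondecreasing priors

**Theorem 2.**

*(a) For $\epsilon>0$, every upward prior with $\operatorname{Exc}(\pi)\le\epsilon$ satisfies $\operatorname{Gain}(\pi)\le72\,p\,\epsilon^{b_p}$.*

*(b) As $p\to\infty$, $\Gamma_p(\mathcal M,\exp(-\rho^p))$ is of order $p$ if $1<\rho<2$, and tends to $0$ if $\rho>2$.*

*(c) For fixed $p$, $\Gamma_p(\mathcal M,\epsilon)\asymp\epsilon^{\eta_p/2}$ as $\epsilon\to0$.*

*Parts (b) and (c) also hold for the class of all upward priors.*

**Proof.** Lemma 4 with $r=1$ gives
$$\operatorname{Gain}(\pi)\le-12p\log\psi(\epsilon/8).\tag{11}$$
If $3\epsilon^{b_p}\le\frac12$, part (a) follows from Lemma 3 and the bound $-\log(1-z)\le2z$ on $[0,\frac12]$. Otherwise it follows from $\operatorname{Gain}(\pi)\le p$.

Part (b) combines (a) with Theorem 1(b).

For (c), the tail (6) and $\eta_p\le1$ give
$$1-\psi(\lambda)=\int_0^\infty\lambda e^{-\lambda t}P(\tau_{-\mathbf 1}>t)\,dt=O(\lambda^{\eta_p/2}).$$
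So (11) gives the upper bound. Theorem 1(a) and (c), with $\lambda=\epsilon/4$, give the lower bound. ∎

**Corollary 1.** *If $\pi$ is upward and $\delta_\pi$ is minimax on $\mathbb R^p$, then $\delta_\pi(X)=X$. For $p\ge3$, no estimator with $\delta(x)\ge x$ for all $x$ is both admissible and minimax on $\mathbb R^p$.*

**Proof.** Let $\epsilon\downarrow0$ in (9). By Lemma 3 and monotonicity, $U$ is constant. Thus the nonnegative function $\nabla u$ has mean zero, and so vanishes. Every admissible estimator agrees almost everywhere with some $\delta_\pi$ (Brown, 1971, Theorem 3.1.1), and $X$ is inadmissible for $p\ge3$ (Stein, 1956). ∎

**Remark 1.** The Bayes form is essential. Let $x^-=\max(-x,0)$, and let $k$ be the number of negative coordinates of $x$. Following Bock (1982), add $(k-2)x^-/|x^-|^2$ to $x$ when $k\ge3$. This estimator never lowers a coordinate. By Stein's identity, it is minimax on $\mathbb R^p$ and gains at least $p/2-2$ at the origin. Corollary 1 shows that every admissible improvement on it must sometimes move a coordinate downwards.

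### 3.2. A vector of uncertain bounds

Priors of the form (1) cannot match Theorem 2, whatever the dependence among the bounds. We use an elementary fact of the type employed by Hodges and Lehmann (1951). For $f\in C^2(\mathbb R)$ and $k>0$,
$$2f''+f'^2\le k^2\ \text{ on }\mathbb R\quad\Longrightarrow\quad f'\le k.\tag{12}$$
Indeed, suppose $f'(s_0)>k$. To the left of $s_0$ we then have $f'\ge f'(s_0)$ and $(1/f')'\ge\frac12\{1-k^2/f'(s_0)^2\}>0$. This would make $1/f'$ negative far to the left.

**Theorem 3.** *For all $p$ and $\epsilon>0$,*
$$\Gamma_p(\mathcal B,\epsilon)\le Kp^{5/2}4^p\sqrt\epsilon .$$
*In particular, $\Gamma_p(\mathcal B,\rho^{-p})\to0$ for $\rho>16$. For fixed $p$, $\Gamma_p(\mathcal B,\epsilon)\asymp\sqrt\epsilon$ as $\epsilon\to0$.*

**Proof.** Let $\pi\in\mathcal B$ have $\operatorname{Exc}(\pi)\le\epsilon$, and put $L=1/(p\sqrt\epsilon)$. We may assume $L\ge2p$, since otherwise $\operatorname{Gain}(\pi)\le p$ suffices. In particular, $\epsilon\le1$. We show that

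**(i)** $m(x+y)\le K4^pm(x)$ for all $x$ and all $0\le y\le L\mathbf 1$;

**(ii)** $\partial_iU\le Kp^{3/2}4^p\sqrt\epsilon$ everywhere, for each $i$.

The upper bound then follows from (ii) and (10).

For (i), fix $x$. The function $v(y)=u(x+y)+|y|^2/2$ is the logarithm of a Laplace transform, hence convex. So $\Delta U\ge-p$, and (2) gives $|\nabla U|\le\sqrt{3p}$ and $\Delta U\le\frac12$. Convexity also gives
$$u(x)\ge E[v(Z)-Z\cdot\nabla v(Z)]=U(x)-\Delta U(x)-p/2\ge U(x)-p,$$
$$u(x)+y\cdot\nabla u(x)\le Ev(y+Z)=U(x+y)+(|y|^2+p)/2 .$$
Subtracting, and maximizing over $|y|=\sqrt{3p}$, we get $|\nabla u|\le2\sqrt{3p}$.

The normal tail bound gives $E|(Z-p\mathbf 1)^+|^2\le pe^{-p^2/2}$, and we have $2\sqrt3\,p\,e^{-p^2/4}\le3$. Since $u$ is nondecreasing and $2\sqrt{3p}$-Lipschitz, it follows that
$$U(x-p\mathbf 1)-3\le u(x)\le U(x+p\mathbf 1)+3 .$$
Apply (9) with $r=L+2p\le2L$. This gives $u(x+y)-u(x)\le6-2\log\psi(p^{-2})$, and Lemma 3 yields (i).

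For (ii), take $i=1$. Since $m(x)=\int\prod_j\Phi(x_j-\alpha_j)\,G(d\alpha)$, the derivative $\partial_1m$ is nondecreasing in $x_2,\dots,x_p$. Together with (i), this gives $\partial_1u(x)\le K4^p\,\partial_1u(x+(0,z))$ for $z\in[0,L]^{p-1}$. Taking expectations,
$$\partial_1U(\theta)\le K4^p\,\partial_1U(\theta+(0,z)).\tag{13}$$

Let $\chi$ be the product density on $[0,L]^{p-1}$ with factors $30z_j^2(L-z_j)^2/L^5$, and set
$$f(s)=\int U(\theta+(s,z))\,\chi(z)\,dz .$$
For $j\ge2$, integrating by parts and completing the square gives
$$\int\{2\partial_j^2U+(\partial_jU)^2\}\chi\ge-\int\frac{(\partial_j\chi)^2}{\chi}=-\frac{40}{L^2}.$$
Averaging (2) and using Jensen's inequality, we obtain
$$2f''+f'^2\le\epsilon+40(p-1)/L^2\le41p^3\epsilon .$$
By (12), $f'(0)\le\sqrt{41p^3\epsilon}$. Integrating (13) against $\chi$ proves (ii).

For the matching rate, note that (5) with $p=1$ is the distribution function $\min\{1,\exp(\sqrt{2\lambda}\,x)\}$. The product of $p$ copies belongs to $\mathcal B$, and the risk differences of the coordinates add. Take $\lambda=\epsilon/(4p)$. By Theorem 1, the estimator is minimax on $C$, has excess at most $\epsilon$, and for small $\epsilon$ gains at least a constant times $\sqrt{p\epsilon}$. ∎

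### 3.3. Normal bounds

For normal hyperpriors, the base $2$ reached by (4) is optimal.

**Theorem 4.** *For all $p$ and $0<\epsilon\le1/144$,*
$$\Gamma_p(\mathcal N,\epsilon)\le Kp\,2^p\,\epsilon\log(1/\epsilon).$$
*As $p\to\infty$, $\Gamma_p(\mathcal N,\rho^{-p})$ is of order $p$ if $1<\rho<2$, and tends to $0$ if $\rho>2$.*

**Proof.** The second statement follows from the first and Theorem 1(b). Let $\pi\in\mathcal N$ have $\operatorname{Exc}(\pi)\le\epsilon$. Write $V=1+t$, so that $m=Em_V$ with $m_v(x)=\prod_i\Phi(x_i/\sqrt v)$. It suffices to prove

**(i)** $\operatorname{Gain}(\pi)\le p\,2^{p+3}EV^{-1}$;

**(ii)** $EV^{-1}\le K\epsilon\log(1/\epsilon)$.

For (i), the Hessian of $u$ is the posterior mean of the Hessian of $\log m_V$, plus a covariance matrix. Since $(\log\Phi)''\ge-1$,
$$-\Delta u\le p\,E[V^{-1}m_V]/m .$$
For $v\le v'$, we have $\Phi(y/\sqrt v)\le2\Phi(y/\sqrt{v'})$ for every real $y$. If $T$ is a median of $V$, it follows that $m_v\le2^{p+1}m$ for $v\le T$. Also $T^{-1}\le2EV^{-1}$. Therefore
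$$E[V^{-1}m_V]/m\le2^{p+1}EV^{-1}+T^{-1}\le2^{p+2}EV^{-1},$$
and (3) gives (i).

For (ii), put $M(x)=E\Phi(x/\sqrt V)$. As $x_2,\dots,x_p\to\infty$, we have $\nabla u(x)\to(M'(x_1)/M(x_1),0,\dots,0)$. By Fatou's lemma, the univariate estimator with marginal $M$ also has excess at most $\epsilon$. Then (2) and (12) give $E[M'(Z_1)/M(Z_1)]\le\sqrt\epsilon$. Since $V\ge1$ and $M\le1$,
$$M'(x)\le\sqrt2\,\phi(0)\,E(V+1)^{-1/2}=\sqrt2\,EM'(Z_1)\le\sqrt{2\epsilon}.$$

Let $H=1/(12\sqrt\epsilon)\ge1$. As $M(0)=\frac12$, we have $M\ge\frac14$ and $(M'/M)^2\le32\epsilon$ on $[-2H,\infty)$. The bound $\phi(y)/\Phi(y)\le1+|y|$ gives $M'(x)/M(x)\le1+|x|$ everywhere. Hence, at $\theta=-h$ with $1\le h\le H$,
$$E_{-h}(M'/M)^2\le32\epsilon+E[(1+2|Z_1|)^2;\,|Z_1|>H]\le K\epsilon .$$
By (3), $E_{-h}[M''/M]\le K\epsilon$.

Both $M''(x)$ and $1/M(x)-2$ have the sign of $-x$, so $M''/M\ge2M''$. Thus
$$E_{-h}M''=E\Big[\frac{h}{(V+1)^{3/2}}\,\phi\Big(\frac h{\sqrt{V+1}}\Big)\Big]\le K\epsilon .$$
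Divide by $h$ and integrate over $[1,H]$ to get
$$E\Big[\frac{\Phi(H/\sqrt{V+1})-\Phi(1/\sqrt{V+1})}{V+1}\Big]\le K\epsilon\log H .$$
When $V+1\le H^2$, the numerator is at least $\Phi(1)-\Phi(1/\sqrt2)>0$. Otherwise $(V+1)^{-1}\le144\epsilon$. Since $V^{-1}\le2(V+1)^{-1}$, this proves (ii). ∎

## 4. Concluding remarks

A nontrivial Bayes estimator built on an uncertain lower bound as in Section 2 must be worse than $X$ somewhere, in every dimension. For a pointwise gain of order $p$, the excess risk can be exponentially small in $p$ with a vector of bounds, and doubly exponentially small with a general monotone constraint. Neither order can be improved, and minimaxity on the orthant is kept in both cases.

The critical base is $2$ for $\mathcal N$ and $\mathcal M$. For $\mathcal B$ we have only located it between $2$ and $16$. We have not treated $\rho=2$ or optimized the constant $c(\rho)$ in Theorem 1. It would also be useful to find a prior that attains the doubly exponential rate and is as easy to compute with as (4).
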